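# Lifting approximation algorithms to parametric maximization problems with polynomial objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a parametric optimization problem, one seeks a set of solutions that contains a good solution for every parameter vector. The published methods for lifting approximation algorithms to this setting in general form require an affine dependence on the parameters. We give such a method for maximization problems with a fixed number $K$ of parameters in which the value of each solution is any polynomial of degree at most $D$ that is nonnegative on the parameter set. The parameter set may be the closure of any set defined by finitely many strict polynomial inequalities. From a $\beta$-approximation algorithm for the non-parametric problem, we obtain a $(1+\varepsilon)\beta$-approximation in deterministic polynomial time with $O((1+\varepsilon^{-1}\log\beta)(D/\sqrt\varepsilon)^K)$ calls to this algorithm. A randomized variant makes $O((D/\sqrt\varepsilon)^K\log(2\beta D/\varepsilon))$ calls in expectation and runs in polynomial time if $\beta$ is polynomially bounded. Neither bound on the calls depends on the number of solutions or on the range of their values. For $D\ge4$ and small $\varepsilon$, we prove that every black-box method needs $\Omega((D/\sqrt\varepsilon)^K)$ calls and that a logarithmic dependence on $\beta$ is unavoidable. For minimization, no result of this generality holds, even for $D=2$. The method does apply to minimizing nonnegative combinations, with coefficients of bounded range, of given nonnegative polynomial costs. This covers shortest paths, assignments, minimum cost flows, and the metric traveling salesman problem.

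**Keywords** Parametric optimization · Approximation algorithm · Polynomial parameter dependence · Oracle complexity

## 1 Introduction

In a parametric optimization problem, every feasible solution $x$ has an objective value $f_x(\lambda)$ that depends on a parameter vector $\lambda\in\mathbb R^K$. Exponentially many solutions may be needed to have an optimal one for every $\lambda$, even for one parameter and affine functions $f_x$ (Carstensen 1983). One therefore asks for a small set that contains an approximately optimal solution for every $\lambda$. Ideally, this set is computed by a few calls to an algorithm for the non-parametric problem.

Bazgan et al. (2022) show that this is possible for affine functions of one parameter whose slopes and initial values lie in $\{0\}\cup[\mathrm{LB},\mathrm{UB}]$. Their method turns a $\beta$-approximation algorithm into a parametric $(1+\varepsilon)\beta$-approximation algorithm with $O(\frac1\varepsilon\log\frac{\beta\,\mathrm{UB}}{\varepsilon\,\mathrm{LB}})$ calls. It is related to the exact method of Eisner and Severance (1976) and to the sandwich and chord algorithms (Rote 1992; Daskalakis et al. 2016). Helfrich et al. (2022) treat any fixed number of parameters, using a grid whose size is essentially the $K$-th power of this bound. Nemesch et al. (2026) allow polyhedral parameter sets and slopes of either sign, provided that all objective values are nonnegative. They also show that, for maximization with $K\ge2$, nonnegativity of the optimal values alone is not sufficient.

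All of these methods rest on one property of affine functions: a solution that is approximately optimal at two parameter vectors is approximately optimal between them. This property already fails for quadratic functions. Non-affine dependence is nevertheless common (see Mitsos and Barton 2009). It arises even from affine data whenever the objective function is a product or a determinant.

For *explicitly given* families of polynomials of bounded degree, Agarwal et al. (2004) compute small subfamilies with almost the same envelopes. Barvinok (2014) approximates convex bodies by few points using Chebyshev polynomials, and Compton et al. (2026) show that convex sets have approximate Pareto sets for maximization whose size is independent of the range of the values. The existence of a small set does not say how to find one, however. In our setting, there are exponentially many solutions. They can only be seen through an approximation algorithm, and the method must also certify that no unseen solution is much better anywhere.

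**Our contribution** We consider maximization problems with a fixed number $K$ of parameters in which every $f_x$ is a polynomial of degree at most $D$ that is nonnegative on the parameter set. The degree is part of the input, and the coefficients may have either sign. Assumption 1 gives the precise setting.

In Sect. 3, we present a deterministic polynomial-time method that computes a $(1+\varepsilon)\beta$-approximation with at most

$$4000\Bigl(1+\frac{\ln\beta}{\varepsilon}\Bigr)\Bigl(\frac{57D}{\sqrt\varepsilon}\Bigr)^K$$

calls to a $\beta$-approximation algorithm. In particular, a polynomial-time exact algorithm or an FPTAS yields a parametric FPTAS with $O((D/\sqrt\varepsilon)^K)$ calls. The ratio $\mathrm{UB}/\mathrm{LB}$ does not appear.

In Sect. 4, we use randomization to replace the factor $1+\varepsilon^{-1}\ln\beta$ by $O(\log(2\beta D/\varepsilon))$. The running time is then polynomial in $\beta$ as well. For $D\ge4$ and small $\varepsilon$, we also prove the lower bound

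$$\Omega\Bigl(\Bigl(\frac D{\sqrt\varepsilon}\Bigr)^K\Bigl(1+\frac{\log\beta}{D\log(D/\varepsilon)}\Bigr)\Bigr)$$

for all black-box methods. In this range, the number of calls is therefore determined up to a constant factor if $\beta\le1+\varepsilon$, and up to a factor of $O(\log(2\beta D/\varepsilon))$ in general. We do not close the latter gap. The lower bound grows with $\beta$, whereas the number of solutions needed does not. Thus, finding an approximation can take arbitrarily many more calls than its size suggests.

Section 5 contains applications. These include determinant maximization and a class of minimization problems that contains polynomial-cost versions of all the combinatorial examples of Bazgan et al. (2022).

Several of our tools are known. Taking powers of polynomials at interpolation points of large determinant is standard for polynomial meshes (Bloom et al. 2012), and we compute such points as Awerbuch and Kleinberg (2008) compute barycentric spanners. We use Chebyshev polynomials as Barvinok (2014) does. Our potential function is inspired by the volumes of balls of polynomials studied by Berman and Boucksom (2010), and its analysis by the method of multiplicities (Dvir et al. 2013). Turán's theorem is used in a similar way for feedback graphs by Alon et al. (2017).

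## 2 Preliminaries

Let $\mathcal P_D$ be the space of real polynomials in $K$ variables of total degree at most $D$. We study problems $\Pi$ of the form

$$\max\ f_x(\lambda)\quad\text{s.t. } x\in X,\qquad \lambda\in\Lambda\subseteq\mathbb R^K, \tag{1}$$

with optimal value function $f(\lambda):=\max_{x\in X}f_x(\lambda)$. The rational numbers $\varepsilon\in(0,1]$ and $\beta\ge1$ count as part of the input.

**Assumption 1**

(a) The number $K\ge1$ is fixed. The set $\Lambda$ is the closure of a nonempty set $\Lambda^\circ$ given by finitely many strict polynomial inequalities with rational coefficients.

(b) The set $X$ is finite and nonempty. Each $f_x$ belongs to $\mathcal P_D$, is nonnegative on $\Lambda$, and has rational coefficients of encoding length at most $\tau$. The numbers $D\ge1$ and $\tau$ and the degrees in (a) are known and polynomially bounded in the input size.

(c) A deterministic algorithm $\mathrm{ALG}_\beta$ is available that, given a rational $\lambda\in\Lambda^\circ$, returns a solution $x$ with $\beta f_x(\lambda)\ge f(\lambda)$, together with the coefficients of $f_x$.

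For example, $\Lambda$ may be $\mathbb R^K$, a ball, or a full-dimensional polyhedron. Constants in asymptotic notation may depend on $K$. Our running times exclude the time spent inside $\mathrm{ALG}_\beta$. All points passed to it have polynomial encoding length.

**Definition 1** A set $S\subseteq X$ is an *$\alpha$-approximation* if, for every $\lambda\in\Lambda$, some $x\in S$ satisfies $\alpha f_x(\lambda)\ge f(\lambda)$.

We use two results from real algebraic geometry, both for fixed $K$.

**Fact 1** (Basu et al. 1996) *Consider a system of strict polynomial inequalities of degree at most $d$ whose coefficients are rational and have encoding length at most $\tau$. In time polynomial in $d$, $\tau$, and the number of inequalities, one can decide whether it has a solution. If it does, one can compute a rational solution whose encoding length is polynomial in $d$ and $\tau$ alone.*

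Let $\Omega$ be the solution set of such a system, and let $s$ further nonzero polynomials of degree at most $d$ be given. A *cell* is a nonempty set consisting of all points of $\Omega$ at which these polynomials have prescribed nonzero signs. The union of the cells is dense in $\Omega$.

**Fact 2** (Warren 1968) *There are $O((sd)^K)$ cells.*

By adding the polynomials one at a time and applying Fact 1, we can therefore list all cells, with a rational point in each, in polynomial time.

We also use three standard properties of the Chebyshev polynomials $T_k$. First, $|T_k|\le1$ on $[-1,1]$. Second, $|T_k(u)|\ge1+k^2\delta$ whenever $|u|\ge1+\delta$. Third, a polynomial of degree at most $r$ that is bounded by $1$ in absolute value on $[-1,1]$ is bounded by $T_r(3)\le6^r$ at the point $3$.

The following lemma disposes of unbounded parameter sets and of zeros of $f$.

**Lemma 1** *One can compute in polynomial time rationals $R,\eta>0$ such that $\Lambda':=\Lambda^\circ\cap(-R,R)^K$ is nonempty and the following holds. If $\emptyset\ne S\subseteq X$ and*

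$$g(\lambda):=\max\Bigl\{\eta,\ \max_{x\in S}|f_x(\lambda)|\Bigr\} \tag{2}$$

*satisfies $f\le(1+\varepsilon)\beta g$ on $\Lambda'$, then $S$ is a $(1+\varepsilon)\beta$-approximation.*

*Proof* Suppose that $S$ is not a $(1+\varepsilon)\beta$-approximation. Then, for some $y\in X$, the inequalities $f_y(\lambda)>(1+\varepsilon)\beta f_x(\lambda)$, $x\in S$, have a solution in $\Lambda$. By continuity, they have one in $\Lambda^\circ$. By Fact 1, there is a rational solution $\lambda\in\Lambda^\circ$ whose encoding length has a polynomial bound independent of $S$ and $y$. Consequently, $f_y(\lambda)$ is a positive rational of polynomial encoding length.

Choose $R$ and $1/\eta$ as sufficiently large powers of two with polynomial exponents. Then $\Lambda'\neq\emptyset$, $\lambda\in\Lambda'$, and $f_y(\lambda)>2\beta\eta$. Hence $f(\lambda)>(1+\varepsilon)\beta g(\lambda)$. □

The values $R$ and $\eta$ will affect the running time, but not our bounds on the number of calls.

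## 3 A general approximation method

The method maintains the set $S$ of solutions found so far and the function $g$ from (2). It also maintains a polytope $H\subseteq\mathcal P_D$ that describes what the remaining solutions could look like. Initially, $S=\emptyset$, and $H$ consists of all polynomials with coefficients in $[-2^\tau,2^\tau]$. Both are changed only by the following operation.

> **Query($\lambda$):** Add $\mathrm{ALG}_\beta(\lambda)$ to $S$ and update $g$. Then replace $H$ by $\{p\in H: |p(\lambda)|\le g(\lambda)\}$.

The polytope $H$ is symmetric about the origin and always contains $f_y/\beta$ for every $y\in X$. Thus, the function $h(\lambda):=\max_{p\in H}|p(\lambda)|$ satisfies

$$f\le\beta h. \tag{3}$$

It can be evaluated by linear programming. During a run, $g$ never decreases and $h$ never increases. After Query($\lambda$), we have $h(\lambda)\le g(\lambda)$.

By Lemma 1, we may stop once $h\le(1+\varepsilon)g$ on $\Lambda'$. Until then, Algorithm 1 queries a point at which the ratio $h/g$ is almost maximal. Lemma 2 shows how to find such a point. Each query either raises $g$ or lowers $h$ noticeably, and Proposition 1 limits how often either can happen.

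**Algorithm 1** (deterministic method)

1. Compute $\Lambda'$ and $\eta$, and query an arbitrary point of $\Lambda'$ obtained from Fact 1.
2. Choose $m=O(\varepsilon^{-1}\log(2D/\varepsilon))$ such that $n:=\dim\mathcal P_{mD}$ satisfies $(4n)^{1/m}\le1+\varepsilon/4$.
3. Compute points $a_1,\dots,a_n$ for the current function $g$ by Lemma 2.
4. Let $\lambda$ maximize $h/g$ among these points, and put $\Delta:=h(\lambda)/g(\lambda)$.
5. If $\Delta\le1+\varepsilon/2$, return $S$. Otherwise, perform Query($\lambda$) and go to Step 3.

**Lemma 2** *Let $m\ge1$ and $n=\dim\mathcal P_{mD}$. In time polynomial in the input size, $m$, and $|S|$, one can compute points $a_1,\dots,a_n\in\Lambda'$ and a basis $b_1,\dots,b_n$ of $\mathcal P_{mD}$ such that $|b_j|\le4g^m$ on $\Lambda'$ and*

$$P=\sum_{j=1}^n\frac{P(a_j)}{g(a_j)^m}\,b_j\qquad\text{for all }P\in\mathcal P_{mD}. \tag{4}$$

*The encoding length of the points is polynomial in the input size and $m$.*

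*Proof* In this proof, "poly" denotes a polynomial in the input size and $m$. Let $u(\lambda)\in\mathbb R^n$ be the vector of all monomials of degree at most $mD$, divided by $g(\lambda)^m$. Since $g\ge\eta$, the entries of $u$ and their Lipschitz constants on $[-R,R]^K$ are at most $2^{\rm poly}$.

The set $\Lambda'$ contains a cube whose corners have polynomial encoding length. In this cube, we take the points $a+\zeta\nu$ with $\nu\in\mathbb N_0^K$ and $|\nu|\le mD$, for suitable $a$ and $\zeta>0$. Polynomials in $\mathcal P_{mD}$ are determined by their values at these points. Thus, the matrix $M$ with rows $u(a_j)$ is nonsingular, and $|\det M|\ge2^{-\rm poly}$.

Define the basis $(b_j)$ by (4). By Cramer's rule, replacing $a_j$ by a point $\lambda$ multiplies $\det M$ by $b_j(\lambda)/g(\lambda)^m$. As long as $|\det M|$ does not decrease, this quotient has Lipschitz constant at most $2^{\rm poly}$.

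The condition $|b_j(\lambda)|>4g(\lambda)^m$ is the system of strict inequalities $b_j^2>16\eta^{2m}$ and $b_j^2>16f_x^{2m}$, $x\in S$. Suppose that Fact 1 finds a solution $\lambda\in\Lambda'$ for some $j$. Choose an open cube containing $\lambda$ whose corners are dyadic with poly many bits, small enough that $|b_j|\ge2g^m$ on its intersection with $\Lambda'$. Apply Fact 1 to this intersection and replace $a_j$ by the resulting point. The bound on the encoding length of this point does not depend on the previous points.

Each replacement at least doubles $|\det M|$, which is always at most $2^{\rm poly}$. Hence, the process stops after polynomially many replacements. □

We now turn to the number of queries. It is governed by the following structure.

**Definition 2** Let $0<\delta\le1$ and $\rho\ge1+\delta$. A *$(\delta,\rho)$-ladder* of length $N$ is a sequence of triples $(p_i,\lambda_i,w_i)\in\mathcal P_D\times\mathbb R^K\times\mathbb R_{>0}$, $i=1,\dots,N$, such that, for all $i$,

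(i) $|p_i(\lambda_i)|\ge(1+\delta)w_i$,

(ii) $|p_j(\lambda_i)|\le w_i$ for all $j<i$,

(iii) $|p_j(\lambda_i)|\le\rho w_i$ for all $j$.

We bound the length of a ladder by the volume of a convex body that consists of products of many polynomials. For this purpose, we introduce an additional variable $t$ and the spaces

$$W_k:=\bigoplus_{j=0}^k t^j\,\mathcal P_{jD}\ \subseteq\ \mathbb R[t,\lambda].$$

A *body* is a compact convex set with nonempty interior that is symmetric about the origin. For a body $\Gamma\subseteq W_k$, let

$$\Gamma^{[m]}:=\operatorname{conv}\{F_1\cdots F_m: F_1,\dots,F_m\in\Gamma\}.$$

Every monomial of $W_{km}$ is a product of $m$ monomials of $W_k$, so $\Gamma^{[m]}$ is a body in $W_{km}$.

**Lemma 3** *Let $B\subseteq B'$ be bodies in $\mathbb R^n$, and let $\pi:\mathbb R^n\to\mathbb R^s$ be linear and surjective. If $\pi B\subseteq\kappa\,\pi B'$, then $\operatorname{vol}B\le4^n\kappa^s\operatorname{vol}B'$.*

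*Proof* After a change of coordinates, $\pi$ is a coordinate projection. Let $v$ be the $(n-s)$-dimensional volume of $C:=B'\cap\ker\pi$. Every fiber of $B$ lies in a translate of $2C$, so $\operatorname{vol}B\le2^n v\,\kappa^s\operatorname{vol}(\pi B')$. Every fiber of $B'$ over $\frac12\pi B'$ contains a translate of $\frac12C$, so $\operatorname{vol}B'\ge2^{-n}v\operatorname{vol}(\pi B')$. □

The next lemma shows that doubling the attainable value at a single point enlarges the volume by a definite amount.

**Lemma 4** *Let $\Gamma\subseteq\widetilde\Gamma$ be bodies in $W_k$, where $k\ge1$, and let $z=(t_0,\lambda_0)$ with $t_0>0$. Suppose that $|F(z)|\le1$ for all $F\in\Gamma$ and that $|P(z)|\ge2$ for some $P\in\widetilde\Gamma$. Then, for every integer $r\ge1$ and $m=10r$,*

$$\ln\frac{\operatorname{vol}\widetilde\Gamma^{[m]}}{\operatorname{vol}\Gamma^{[m]}}\ \ge\ \frac{r^{K+2}}{(K+1)!}-\ln4\cdot\dim W_{km}.$$

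*Proof* Let $\pi$ map a polynomial in $W_{km}$ to its Taylor polynomial of order $r$ at $z$. The space $W_{km}$ contains $t^rG$ for every $G\in\mathbb R[t,\lambda]$ of degree at most $r$, and $t^r$ does not vanish at $z$. Hence, every Taylor polynomial occurs, and $\pi$ has rank $s=\binom{r+K+1}{K+1}\ge r^{K+1}/(K+1)!$.

Let $F_1,\dots,F_m\in\Gamma$ and $c_l:=F_l(z)/P(z)\in[-\frac12,\frac12]$. For real $\theta$, consider

$$Q_\theta:=\prod_{l=1}^m\bigl(c_lP+\theta(F_l-c_lP)\bigr).$$

Then $Q_1=F_1\cdots F_m$. For $\theta\in[0,\frac12]$, the $l$-th factor equals $\theta F_l+(1-\theta)c_lP$ and lies in $\frac34\widetilde\Gamma$. Thus, $Q_\theta\in(\frac34)^m\,\widetilde\Gamma^{[m]}$ for these $\theta$.

Each polynomial $F_l-c_lP$ vanishes at $z$. The coefficient of $\theta^j$ in $Q_\theta$ therefore vanishes to order at least $j$ at $z$. Consequently, $\pi Q_\theta$ has degree at most $r$ in $\theta$.

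Let $\varphi$ be a linear functional with $|\varphi|\le1$ on $\pi\widetilde\Gamma^{[m]}$. The polynomial $\theta\mapsto\varphi(\pi Q_\theta)$ has degree at most $r$ and is bounded by $(\frac34)^m$ on $[0,\frac12]$. The substitution $u=4\theta-1$ and the third property of $T_r$ give

$$|\varphi(\pi Q_1)|\le6^r\,(3/4)^{10r}\le e^{-r}.$$

Since $\varphi$ and $F_1,\dots,F_m$ were arbitrary, $\pi\Gamma^{[m]}\subseteq e^{-r}\pi\widetilde\Gamma^{[m]}$. The claim follows from Lemma 3. □

**Proposition 1** *Put $N_\delta:=400\,(20D/\sqrt\delta)^K$. Every $(\delta,\rho)$-ladder has length at most $N_\delta\cdot(\ln\rho)/\delta$.*

*Proof* Let $(p_i,\lambda_i,w_i)_{i\le N}$ be a ladder. Put $k:=\lceil\delta^{-1/2}\rceil\le2/\sqrt\delta$ and $P_i(t,\lambda):=T_k(t\,p_i(\lambda))\in W_k$. Choose $t_*>0$ such that $t_*|p_i|\le1$ on $[0,1]^K$ for all $i$, and define

$$Z:=\bigl([0,t_*]\times[0,1]^K\bigr)\ \cup\ \bigcup_{i=1}^N\bigl([0,1/w_i]\times\{\lambda_i\}\bigr).$$

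Since $Z$ is compact and has interior points, $\Gamma_0:=\{F\in W_k:|F|\le1\text{ on }Z\}$ is a body. Let $\Gamma_i:=\operatorname{conv}(\Gamma_0\cup\{\pm P_1,\dots,\pm P_i\})$.

At $z_i:=(1/w_i,\lambda_i)$, all members of $\Gamma_{i-1}$ are bounded by $1$ because of (ii). By (i), $|P_i(z_i)|\ge1+k^2\delta\ge2$. So Lemma 4 applies to each pair $\Gamma_{i-1}\subseteq\Gamma_i$. We keep the ladder fixed and let $r\to\infty$, with $m=10r$. Since $\dim W_{km}=O(r^{K+1})$, summation yields

$$\ln\frac{\operatorname{vol}\Gamma_N^{[m]}}{\operatorname{vol}\Gamma_0^{[m]}}\ \ge\ (1-o(1))\,\frac{N\,r^{K+2}}{(K+1)!}. \tag{5}$$

For an upper bound, consider the substitution $(\sigma F)(t,\lambda):=F(\rho t,\lambda)$. The body $\sigma\Gamma_0$ consists of all $F\in W_k$ with $|F(t/\rho,\lambda)|\le1$ for all $(t,\lambda)\in Z$. It contains $\Gamma_0$, because $(t,\lambda)\in Z$ implies $(t/\rho,\lambda)\in Z$. It contains every $P_i$, by (iii) and the choice of $t_*$. Hence $\Gamma_N\subseteq\sigma\Gamma_0$. Since $\sigma$ is multiplicative, $\Gamma_N^{[m]}\subseteq\sigma(\Gamma_0^{[m]})$.

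On $t^j\mathcal P_{jD}$, the map $\sigma$ is multiplication by $\rho^j$. The left-hand side of (5) is therefore at most

$$\ln\rho\cdot\sum_{j=0}^{km}j\binom{jD+K}{K}=(1+o(1))\,\ln\rho\cdot\frac{D^K(10kr)^{K+2}}{(K+2)\,K!}.$$

Comparing this with (5) gives $N\le D^K(10k)^{K+2}\ln\rho\le N_\delta(\ln\rho)/\delta$. □

Queries that raise $g$ form a ladder directly. Queries that lower $h$ form a ladder when read backwards.

**Lemma 5** *Let $0<\delta\le1$. Consider some of the queries of a run, made at $\lambda_1,\dots,\lambda_N$ in this order. Let $g_i^-$ and $g_i^+$ denote $g$ just before and just after the query at $\lambda_i$. Suppose that, just before this query, $H$ contains a polynomial $p_i$ with*

$$|p_i(\lambda_i)|\ge(1+\delta)\,g_i^+(\lambda_i)\qquad\text{and}\qquad|p_i(\lambda_j)|\le(1+8\delta)\,g_i^-(\lambda_j)\quad\text{for all }j\ge i.$$

*Then $N\le8N_\delta$.*

*Proof* Put $w_j:=g_j^+(\lambda_j)$. For $j<i$, the constraint added to $H$ at $\lambda_j$ gives $|p_i(\lambda_j)|\le w_j$. For $j\ge i$, the monotonicity of $g$ gives $|p_i(\lambda_j)|\le(1+8\delta)w_j$. In reverse order, the triples $(p_i,\lambda_i,w_i)$ thus form a $(\delta,1+8\delta)$-ladder, and Proposition 1 applies. □

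We can now analyze the algorithm.

**Theorem 1** *Under Assumption 1, Algorithm 1 returns a $(1+\varepsilon)\beta$-approximation for the maximization problem (1). It runs in time polynomial in the input size and $1/\varepsilon$ and calls $\mathrm{ALG}_\beta$ at most*

$$4000\Bigl(1+\frac{\ln\beta}{\varepsilon}\Bigr)\Bigl(\frac{57D}{\sqrt\varepsilon}\Bigr)^K$$

*times.*

*Proof* Consider an execution of Step 4. Applying (4) to $P=p^m$ with $p\in H$ gives $|p|^m\le4n\Delta^mg^m$ on $\Lambda'$. Hence,

$$h\le(1+\varepsilon/4)\,\Delta\,g\quad\text{on }\Lambda'. \tag{6}$$

At termination, $\Delta\le1+\varepsilon/2$, so $h\le(1+\varepsilon)g$ on $\Lambda'$. Correctness follows from (3) and Lemma 1.

Put $\delta:=\varepsilon/8$. Every query in Step 5 has $\Delta>1+4\delta$. We distinguish two cases, writing $g^-$ and $g^+$ as in Lemma 5.

*Case 1: $g^+(\lambda)\ge(1+\delta)g^-(\lambda)$.* The returned solution $x$ then satisfies $f_x(\lambda)=g^+(\lambda)$. Put $w:=f_x(\lambda)/(1+\delta)$. At $\lambda$, all earlier solutions have value at most $g^-(\lambda)\le w$, and all solutions have value at most $\beta f_x(\lambda)$. The triples $(f_x,\lambda,w)$ of these queries therefore form a $(\delta,(1+\delta)\beta)$-ladder. By Proposition 1, there are at most $N_\delta(1+(\ln\beta)/\delta)$ of them.

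*Case 2: $g^+(\lambda)<(1+\delta)g^-(\lambda)$.* Before the query, choose $p'\in H$ with $|p'(\lambda)|=h(\lambda)$, and let $p:=(1+4\delta)p'/\Delta\in H$. Then

$$|p(\lambda)|=(1+4\delta)\,g^-(\lambda)\ge(1+\delta)\,g^+(\lambda).$$

By (6), $|p|\le(1+4\delta)(1+2\delta)g^-\le(1+8\delta)g^-$ on $\Lambda'$. By Lemma 5, there are at most $8N_\delta$ such queries.

Including Step 1, there are at most $(10+8\varepsilon^{-1}\ln\beta)N_\delta$ queries. This gives the stated bound, since $20\sqrt8<57$. The number of iterations is thus polynomial. Each iteration consists of one application of Lemma 2 and $n$ linear programs of polynomial size. □

**Corollary 1** *Under Assumption 1(a) and (b), a polynomial-time exact algorithm or an FPTAS for the non-parametric problem yields an FPTAS for (1) that makes $O((D/\sqrt\varepsilon)^K)$ calls.*

*Proof* Apply Theorem 1 with accuracy $\varepsilon/3$ and $\beta=1+\varepsilon/3$. □

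**Remark 1** For any $\beta$, we can run Algorithm 1 a second time, with $X$ replaced by the computed set $S$, and solve the non-parametric problems by enumeration. At the price of another factor $1+\varepsilon$, this leaves $O((D/\sqrt\varepsilon)^K)$ solutions and needs no further calls to $\mathrm{ALG}_\beta$.

## 4 Small number of calls

For a constant $\beta>1$, the bound of Theorem 1 is larger by a factor of order $1/\varepsilon$ than for $\beta=1$. The reason is that a returned solution may be good on one side of the query point and useless immediately on the other side. In this section, we reduce the loss to a logarithmic factor by choosing the query points at random. We then prove a lower bound for all black-box methods.

Algorithm 2 first computes a coarse approximation and uses it to replace $\Lambda'$ by a finite set $A$. It then works in phases, each of which halves the bound on the remaining error on $A$.

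**Algorithm 2** (randomized method)

1. Compute $\Lambda'$ and $\eta$ for the given $\varepsilon$. With these, run Algorithm 1 with accuracy $1$, and keep $S$ and $H$.
2. Compute the set $A$ of Lemma 6, and put $\delta:=1/8$.
3. While $U:=\{a\in A:h(a)>(1+4\delta)g(a)\}$ is nonempty, query a uniformly random point of $U$.
4. If $\delta<\varepsilon/8$, return $S$. Otherwise, halve $\delta$ and go to Step 3.

**Lemma 6** *After Step 1, one can compute a finite set $A\subseteq\Lambda'$ with $\ln|A|=O(\log(2\beta D/\varepsilon))$ in time polynomial in the input size, $1/\varepsilon$, and $\beta$ such that the following holds. If $h\le(1+\varepsilon/2)g$ on $A$ at any later time, then $f\le(1+\varepsilon)\beta g$ on $\Lambda'$ at that time.*

*Proof* Let $g_0$ be the function $g$ after Step 1, so $f\le2\beta g_0$ on $\Lambda'$. Apply Lemma 2 to $g_0$ with $m=1$, and let $n=\dim\mathcal P_D$. The function $w:=\max_j|b_j|$ is positive, and $w\le4g_0$ on $\Lambda'$. By (4), all $f_y$ and the constant $\eta$ have coordinates of absolute value at most $2\beta$ in the basis $(b_j)$.

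Put $L:=\lceil48\beta n/\varepsilon\rceil$. Consider the cells in $\Lambda'$ of the nonzero polynomials among $Lb_j-\ell b_{j'}$, where $j,j'\le n$ and $\ell\in\{-L,\dots,L\}$. Let $A$ contain one point of each cell. Fact 2 gives the bounds on $|A|$ and on the running time.

Within a cell, the index at which $\max_j|b_j|$ is attained and the sign of this $b_j$ are constant. Moreover, each quotient $b_j/w$ varies by at most $1/L$. Hence, each of the functions $f_y/w$ and $\eta/w$ varies by at most $\kappa:=2\beta n/L\le\varepsilon/24$. The same is then true of $f/w$, and of $g/w$ at any time.

Let $\lambda$ lie in the cell of $a\in A$. By (3) and the hypothesis,

$$\frac{f(\lambda)}{\beta w(\lambda)}\le\frac{h(a)}{w(a)}+\kappa\le\Bigl(1+\frac\varepsilon2\Bigr)\frac{g(\lambda)}{w(\lambda)}+3\kappa\le(1+\varepsilon)\frac{g(\lambda)}{w(\lambda)}.$$

The last step uses $g/w\ge1/4$. By continuity, the inequality extends to all of $\Lambda'$. □

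**Theorem 2** *Under Assumption 1, Algorithm 2 always returns a $(1+\varepsilon)\beta$-approximation for the maximization problem (1). It runs in time polynomial in the input size, $1/\varepsilon$, and $\beta$. The expected number of calls to $\mathrm{ALG}_\beta$ is*

$$O\Bigl(\Bigl(\frac D{\sqrt\varepsilon}\Bigr)^K\log\frac{2\beta D}{\varepsilon}\Bigr).$$

*Proof* A queried point satisfies $h\le g$ from then on, so Step 3 queries each point of $A$ at most once. This proves the bound on the running time. Correctness follows from Lemmas 6 and 1. By the analysis of Algorithm 1, Step 1 makes $O(D^K(1+\ln\beta))$ calls.

Consider the phase with value $\delta$. Throughout this phase, $U$ only shrinks, and $h\le(1+8\delta)g$ holds on $A$. The latter follows from Step 1 if $\delta=1/8$, and from the previous phase otherwise.

For the analysis, write $q_a$ for the polynomial that $\mathrm{ALG}_\beta$ would return at $a$. At any given time, call $a\in U$ *high* if $q_a(a)\ge h(a)/(1+\delta)$, and *low* otherwise.

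If a low point $a$ is queried, the new value $g^+(a)$ is at most $h(a)/(1+\delta)$, where $h$ refers to the time before the query. A polynomial in $H$ that attains $h(a)$ then satisfies the hypotheses of Lemma 5. Thus, the phase has at most $8N_\delta$ queries at low points. An iteration in which at least half of $U$ is low makes such a query with probability at least $1/2$. The expected number of these iterations is therefore at most $16N_\delta$.

Now consider an iteration with $\nu>|U|/2$ high points. Say that $a$ *removes* $b$ if Query($a$) would remove $b$ from $U$. Every point removes itself. Join two distinct high points by an edge if at least one of them removes the other. If $a$ does not remove the high point $b$, then

$$q_a(b)<\frac{h(b)}{1+4\delta}\le\frac{1+\delta}{1+4\delta}\,q_b(b)\le\frac{q_b(b)}{1+\delta}=:w_b.$$

Hence, the triples $(q_b,b,w_b)$ of an independent set form a $(\delta,1+\delta)$-ladder, in any order. The factor $\beta$ does not enter here. By Proposition 1, the graph has independence number at most $N_\delta$.

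By Turán's theorem, the number $e$ of edges satisfies $\nu+2e\ge\nu^2/N_\delta$. The number of ordered pairs $(a,b)$ such that $a$ removes $b$ is thus at least

$$\nu+e\ge\frac{\nu^2}{2N_\delta}\ge\frac{|U|^2}{8N_\delta}.$$

So the random query removes at least $|U|/(8N_\delta)$ points in expectation. The potential $\sum_{i=1}^{|U|}1/i$ consequently drops by at least $1/(8N_\delta)$ in expectation. It starts at no more than $1+\ln|A|$, so the expected number of these iterations is at most $8N_\delta(1+\ln|A|)$.

Finally, the values $N_\delta$ increase geometrically from phase to phase, and the last phase has $\delta\ge\varepsilon/16$. Summing over the phases proves the theorem. □

For the lower bound, call an algorithm *black-box* if it can obtain solutions only by calling $\mathrm{ALG}_\beta$, whose behavior it does not know in advance. It may be randomized, and its running time is unrestricted. Algorithms 1 and 2 are black-box algorithms.

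**Theorem 3** *Let $K$ be fixed, $D\ge4$, $0<\varepsilon\le10^{-6}/K$, $\beta\ge1$, and $\Lambda=[-1,1]^K$. Suppose that a black-box algorithm makes at most $N$ calls and returns a $(1+\varepsilon)\beta$-approximation with probability at least $1/2$ whenever Assumption 1 holds. Then*

$$N=\Omega\Bigl(\Bigl(\frac D{\sqrt\varepsilon}\Bigr)^K\Bigl(1+\frac{\ln\beta}{D\ln(D/\varepsilon)}\Bigr)\Bigr).$$

*Proof* We first construct a polynomial with a narrow peak. Let $n:=\lfloor D/4\rfloor+1\ge2$, let $U_{n-1}$ be the Chebyshev polynomial of the second kind, and put

$$\Psi(y):=\frac1{n^2}\,U_{n-1}\Bigl(1-\frac{\|y\|_2^2}{4K}\Bigr)^2.$$

Then $\Psi\in\mathcal P_D$, $\Psi\ge0$, and $\Psi(0)=1$. For $y\in[-2,2]^K$, write $1-\|y\|_2^2/(4K)=\cos\theta$ with $\theta\in[0,\pi/2]$. Then $\theta^2\ge\|y\|_2^2/(2K)$ and

$$\Psi(y)=\Bigl(\frac{\sin n\theta}{n\sin\theta}\Bigr)^2=1-\frac2{n^2}\sum_{i,j=0}^{n-1}\sin^2((i-j)\theta).$$

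If $\theta\ge\pi/(2n)$, the first expression is at most $1/2$. Otherwise, the inequality $\sin u\ge2u/\pi$ on $[0,\pi/2]$ shows that the second is at most $1-\frac43(n^2-1)\theta^2/\pi^2\le1-(n\theta/\pi)^2$. With $r_0:=31\sqrt{K\varepsilon}/D$, we obtain

$$\Psi(y)\le1-3\varepsilon\qquad\text{for all }y\in[-2,2]^K\text{ with }\|y\|_2\ge r_0. \tag{7}$$

Put $\ell:=\lfloor1/(8r_0)\rfloor\ge11$, $s:=1/(2\ell)\ge4r_0$, and $M:=\ell^K=\Omega((D/\sqrt\varepsilon)^K)$. We define an $M$-ary tree of cubes with root $\Lambda$. The *core* of a cube is the concentric cube of half the side length. The children of a cube are the $M$ open cubes obtained by subdividing its core evenly. A cube of depth $j$ has side length $2s^j$.

*The bound $N\ge M$.* For each center $u$ of a cube of depth one, take two solutions, with values $\Psi(\lambda-u)$ and $\beta\Psi(\lambda-u)$. Let $\mathrm{ALG}_\beta$ return the best solution of the first kind. By (7), the only solution of the first kind that is $(1+\varepsilon)\beta$-approximate at $u$ is the one that belongs to $u$. All $M$ of them must therefore be returned.

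*The bound $N\ge JM/11$, where $J:=\lfloor\ln\beta/(2D\ln2\ell)\rfloor$.* We may assume $J\ge1$. Choose a uniformly random path $\Lambda=Q_0\supset Q_1\supset\dots\supset Q_J$ in the tree. The *level* of a point $a$ is the largest $j\le J$ with $a\in Q_j$. On input $a$ of level $j$, let $\mathrm{ALG}_\beta$ return a solution with value

$$q(\lambda)=(1+\varepsilon)\,\Psi\bigl((\lambda-u)/s^j\bigr).$$

Here, $u$ is a point closest to $a$ in a fixed finite rational grid in $Q_j$. The grid is so fine that $q(a)\ge1$ and $\|u-a\|_\infty\le s^{j+1}/4$.

Let $X$ consist of all these solutions, for all paths, and of one solution with constant value $\beta$ that is never returned. For $v\ge1$, we have $|U_{n-1}|\le(4v)^{n-1}$ on $[-v,v]$. Taking $v=s^{-2J}$ shows that each $q$ is at most $2(2s^{-J})^D\le(2\ell)^{2JD}\le\beta$ on $\Lambda$. Hence $f\equiv\beta$, and $\mathrm{ALG}_\beta$ is a valid $\beta$-approximation algorithm.

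Let $z$ be the center of $Q_J$, and let $a$ have level $j<J$. Then $z$ lies in the core of $Q_{j+1}$, while $a\notin Q_{j+1}$. Therefore, $\|z-u\|_\infty\ge s^{j+1}/4\ge r_0s^j$. By (7),

$$q(z)\le(1+\varepsilon)(1-3\varepsilon)<\frac1{1+\varepsilon}.$$

A successful run must thus query a point of level $J$.

Fix the random choices of the algorithm, and let $j_i$ be the largest level among the first $i$ queries, with $j_0=0$. We claim that $j_1,\dots,j_i$ determine the first $i$ answers and the cubes $Q_0,\dots,Q_{j_i}$. By induction, they determine the $i$-th query point $a$. If $j_i>j_{i-1}$, then $a$ has level $j_i$, and the new cubes are those that contain $a$. Otherwise, the level of $a$ can be read off the cubes already known. In both cases, the answer is determined.

There are $\binom{N+J}{J}$ nondecreasing sequences $(j_1,\dots,j_N)$. So the algorithm succeeds for at most this many of the $M^J$ paths. Averaging over its random choices gives

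$$\Bigl(\frac{e(N+J)}{J}\Bigr)^J\ge\binom{N+J}{J}\ge\frac{M^J}2.$$

Thus, $N\ge J(M/(2e)-1)\ge JM/11$. Since $2\ell\le D/\varepsilon$, the two bounds together prove the theorem. □

By Markov's inequality, Theorem 3 also bounds the expected number of calls of an algorithm that is always correct. Combining the three theorems gives the following.

**Corollary 2** *Let $K$ be fixed, $D\ge4$, and $\varepsilon\le10^{-6}/K$. Consider the least worst-case expected number of calls with which a black-box algorithm computes a $(1+\varepsilon)\beta$-approximation under Assumption 1.*

(i) *For $\beta\le1+\varepsilon$, this number is $\Theta((D/\sqrt\varepsilon)^K)$.*

(ii) *For fixed $D$ and $\varepsilon$, it is $\Theta(1+\log\beta)$.*

(iii) *For every $\beta$, Algorithm 2 attains it up to a factor of $O(\log(2\beta D/\varepsilon))$.*

## 5 Applications

We first give two direct applications and then turn to minimization. Throughout, $K$ and $\Lambda$ are as in Assumption 1(a), and all degrees are polynomially bounded.

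**Parametric determinant maximization** Let $M(\lambda)$ be a symmetric matrix whose entries are rational polynomials of degree at most $d$ and that is positive semidefinite on $\Lambda$. The task is to choose a principal $j\times j$ submatrix of maximum determinant. The objective functions are nonnegative polynomials of degree at most $jd$, so they are in general non-affine even if $M$ is affine. Nikolov (2015) gives a deterministic polynomial-time $e^{j+o(j)}$-approximation algorithm for the non-parametric problem. With $\varepsilon=1$, Theorem 1 yields a parametric $e^{j+o(j)}$-approximation in polynomial time, using $O(j\,(jd)^K)$ calls.

**Parametric knapsack and matching problems** Suppose that every item of a knapsack instance, or every edge of a graph, has a profit in $\mathcal P_D$ that is nonnegative on $\Lambda$. Corollary 1 gives an FPTAS for the parametric knapsack problem and for the parametric maximum weight matching problem. It solves $O((D/\sqrt\varepsilon)^K)$ non-parametric instances, regardless of the number of items or edges and of the size of the profits.

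**Parametric minimization problems** For minimization, let $f:=\min_xf_x$ and call $x$ *$\alpha$-approximate* at $\lambda$ if $f_x(\lambda)\le\alpha f(\lambda)$. Definition 1 and Assumption 1(c) are adapted accordingly. In the affine case, minimization and maximization admit the same lifting results. For polynomials, they do not.

**Example 1** Let $\Lambda=\mathbb R$, $X=\{1,\dots,2^L\}$, and $f_x(\lambda)=1+2^L(\lambda-x)^2$. The non-parametric minimization problem is solved by rounding $\lambda$. At $\lambda=x$, however, only $x$ is $2^L$-approximate. Every $2^L$-approximation therefore contains all $2^L$ solutions.

Some structure is thus needed. We consider objective functions

$$f_x(\lambda)=\sum_{e=1}^n b_e(x)\,c_e(\lambda),\qquad b_e(x)\in\{0\}\cup[\mathrm{LB},\mathrm{UB}], \tag{8}$$

where the nonzero rational polynomials $c_1,\dots,c_n\in\mathcal P_D$ are nonnegative on $\Lambda$. These polynomials and the bounds $0<\mathrm{LB}\le\mathrm{UB}$ are part of the input. The objective functions of Bazgan et al. (2022) correspond to $c_1=1$ and $c_2=\lambda-\lambda_{\min}$.

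**Corollary 3** *Let $\beta$ be a constant. For a minimization problem of the form (8) that satisfies Assumption 1, a $(1+\varepsilon)\beta$-approximation can be computed deterministically in time polynomial in the input size and $1/\varepsilon$. With randomization, the expected number of calls to $\mathrm{ALG}_\beta$ is*

$$O\Bigl(\Bigl(\frac{n^2D^2}{\sqrt\varepsilon}\,\log\frac{2n\,\mathrm{UB}}{\mathrm{LB}}\Bigr)^K\log\frac{2D}\varepsilon\Bigr).$$

*Proof* Let $L:=\lceil\log_2(2\beta n\,\mathrm{UB}/\mathrm{LB})\rceil$. Consider the cells in $\Lambda^\circ$ of the nonzero polynomials among $c_e$ and $c_e-2^\ell c_{e'}$ with $\ell\in\{-L,\dots,L\}$. There are $O((n^2LD)^K)$ cells. By continuity, it suffices to compute an approximation for each cell $C$ and to take the union.

We first show that a solution $x$ that is $\beta$-approximate at some $\lambda\in C$ is $6\beta$-approximate at every $\lambda'\in C$. Let $y$ be optimal at $\lambda'$. If all $b_e(y)$ vanish, then so do all $b_e(x)$, since the costs are positive on $C$. Otherwise, let $e^*$ be a most expensive index with $b_{e^*}(y)>0$. The order of the costs is the same throughout $C$.

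Write $\hat c_e:=c_e/c_{e^*}$ and $\hat f_x:=f_x/c_{e^*}$. Then $\mathrm{LB}\le\hat f_y\le n\,\mathrm{UB}$ on $C$. Every index $e$ used by $x$ or $y$ satisfies $\hat c_e(\lambda)\le\beta n\,\mathrm{UB}/\mathrm{LB}<2^L$. By the definition of the cells, $\hat c_e(\lambda')\le2\hat c_e(\lambda)+2^{-L}$ for these indices, and the same holds with $\lambda$ and $\lambda'$ exchanged. Since $2^{-L}n\,\mathrm{UB}\le\mathrm{LB}/(2\beta)$, we get

$$\hat f_x(\lambda')\le2\beta\hat f_y(\lambda)+\tfrac12\mathrm{LB}\le4\beta\hat f_y(\lambda')+\tfrac32\mathrm{LB}\le6\beta\hat f_y(\lambda').$$

Now let $X_C$ be the set of solutions that are $\beta$-approximate somewhere in $C$. Obtain some $x_0\in X_C$ by one call, and put $G:=12\beta^2f_{x_0}$. We define a maximization problem on the closure of $C$ that has two solutions for each $x\in X_C$, with values

$$q_x:=G-f_x\qquad\text{and}\qquad r_x:=\beta\,(G-\beta f_x).$$

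On $C$, we have $q_x\ge f\ge0$ and $r_x\ge0$. Let $x=\mathrm{ALG}_\beta(\lambda)$ for some $\lambda\in C$. At $\lambda$, every $y\in X_C$ satisfies $r_y\le\beta q_x$ and $q_y\le q_x+(\beta-1)f\le\beta q_x$. Returning $q_x$ is therefore a $\beta$-approximation algorithm for the new problem.

Apply Theorem 1 or Theorem 2 with accuracy $\varepsilon':=\varepsilon/(72\beta^2)$. The output contains only solutions of the form $q_x$. Let $\lambda\in C$, and let $y$ be optimal at $\lambda$. Comparing with $r_y$ shows that some $q_x$ in the output satisfies $(1+\varepsilon')q_x\ge G-\beta f$ at $\lambda$. Hence, at $\lambda$,

$$f_x\le\beta f+\varepsilon'G\le\beta f+72\beta^3\varepsilon'f=(1+\varepsilon)\beta f.$$

Multiplying the bound of Theorem 2 by the number of cells gives the stated number of calls. □

For affine objective functions on an orthant, we have $n=K+1$ and $D=1$. The bound becomes $O((\varepsilon^{-1/2}\log(2\,\mathrm{UB}/\mathrm{LB}))^K\log(2/\varepsilon))$. For every constant $\beta$, this halves the exponent of $1/\varepsilon$ in the bound of Helfrich et al. (2022).

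**Parametric shortest paths, assignments, flows, and metric TSP** Suppose that each arc or edge has a cost in $\mathcal P_D$ that is nonnegative on $\Lambda$. The shortest path problem and the assignment problem have the form (8) with $\mathrm{LB}=\mathrm{UB}=1$. For the minimum cost flow problem with integral capacities and flow value, we may restrict attention to integral flows, and take $\mathrm{LB}=1$ and the largest capacity as $\mathrm{UB}$. Corollary 3 gives an FPTAS for each of these problems. If the edge costs of a complete graph satisfy the triangle inequality for every $\lambda\in\Lambda$, the algorithm of Christofides (1976) yields a $(\frac32+\varepsilon)$-approximation algorithm for the parametric metric traveling salesman problem with polynomial costs.
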